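\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\MSE}[1]{\mathrm{MSE}\left[#1\right]}

\title{Sharp Exponents for Density Estimation on Rectifiable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kendrick showed that a kernel density estimator on a $d$-rectifiable set has mean square error $O(n^{-2m/(d+2m)})$ at almost every point, provided that blow-ups approach the approximate tangent spaces at rate $h^m$. We show that the best possible rate depends on the integrability of the constant implicit in this hypothesis. If the constant is integrable and the density is H\"older of order $\beta>m$, an estimator built from close pairs of observations is faster by a power of $n$. As $\beta$ grows, its rate approaches the square of Kendrick's, or $1/n$ if that is larger. No charts or reach condition are needed. For measures with $d$-dimensional growth whose constant has a $q$-th moment, $0\le q\le1$, we determine the optimal exponent whenever $m\le2$ and $mq<1$. In this range Kendrick's exponent can be improved exactly when $\beta>m$ and $q>d/(2m+2d-md/\beta)$.
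\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n\in\R^D$ be independent samples from a probability measure $P$ carried by an unknown $d$-dimensional set $\Omega$. We wish to estimate the density $p$ of $P$ with respect to the Hausdorff measure $\cH^d$ on $\Omega$. The usual tool is the kernel density estimator
\begin{equation}\label{eq:kde}
\hat p_n(x)=\frac1n\sum_{i=1}^nK_h(x,X_i),\qquad K_h(x,y)=\frac1{h^d}K\left(\frac{\|x-y\|}{h}\right).
\end{equation}
On a smooth submanifold with a twice differentiable density, its mean square error (MSE) is $O(n^{-4/(d+4)})$ for a suitable bandwidth $h$ \cite{Pel,OG}.

Kendrick \cite{Ken} extended this analysis to $d$-rectifiable sets. His hypothesis is that, for some $m>0$, almost every $x\in\Omega$ and every continuous compactly supported $f$,
\begin{equation}\label{eq:kendrick}
\int_{(\Omega-x)/r}f(y)p(x+ry)\,d\cH^d(y)=p(x)\int_{T_x\Omega}f\,d\cH^d+O(r^m),
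\end{equation}
where $T_x\Omega$ is the approximate tangent space. His conclusion is that $\MSE{\hat p_n(x)}=O(n^{-2m/(d+2m)})$ for $P$-almost every $x$.

The exponent $m$ reflects the roughness of both the set and the density. On a rough set the bound is therefore slow even when $p$ is constant. In this paper we determine when this loss can be avoided. Fix a kernel $K$ satisfying assumption \ref{ass:K} below, for instance a multiple of $(1-t^2)_+$, and put
\begin{equation}\label{eq:Cm}
p_r(y)=\int K_r(y,z)\,dP(z),\qquad C_m(y)=\sup_{0<r\le1}\frac{|p_r(y)-p(y)|}{r^m}.
\end{equation}
Thus $C_m$ is the constant in \eqref{eq:kendrick} for the single test function $K(\|\cdot\|)$. For continuous $K$, Kendrick's hypothesis implies that $C_m$ is finite almost everywhere. For $m,\beta>0$ and $0\le q\le1$ define
\begin{equation}\label{eq:kappa}
\kappa=\max\left\{\frac{m}{2m+d},\ \min\left\{\frac{\beta}{2\beta+d},\ \frac{2}{2+\frac d\beta+\frac d{mq}}\right\}\right\},
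\end{equation}
where the last fraction is $0$ if $q=0$.

\begin{theorem}[Faster rates on rectifiable sets]\label{thm:upper}
There is an estimator $\tilde p_n$, depending only on $K,d,m,q,\beta$, with the following property. Let $\Omega\subset\R^D$ be $d$-rectifiable, and let $P$ have a density $p$ on $\Omega$ that is the restriction of a $\beta$-H\"older function on $\R^D$. Suppose that $C_m$ is finite $P$-almost everywhere and that $\int C_m^q\,dP<\infty$. If $0<q<1$, suppose also that $\sup_{y,r}r^{-d}P(B(y,r))<\infty$. Then, for $P$-almost every $x$,
\begin{equation}\label{eq:rate}
\MSE{\tilde p_n(x)}=O\left(n^{-2\kappa}\log^3n\right).
\end{equation}
The logarithm can be omitted if $\beta\le1$ or $\kappa=m/(2m+d)$. In all cases, $n^{2\kappa}\MSE{\tilde p_n(x)}$ is bounded in probability when $x$ is drawn from $P$.
\end{theorem}

For $q=0$ the smoothness of $p$ is not used, and we recover Kendrick's rate. For $q=1$ and $\beta>m$, the rate is of order
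\[
n^{-2\beta/(2\beta+d)}+n^{-4/(2+d/\beta+d/m)},
\]
which is always faster than $n^{-2m/(d+2m)}$ by a power of $n$. The first term is the classical rate on a known $d$-plane, and it dominates as soon as $m\ge d\beta/(2\beta+d)$. As $\beta\to\infty$, the exponent of the second term tends to $4m/(d+2m)$, twice Kendrick's. For example, a Lipschitz density with $d=2$, $m=1/2$ and $q=1$ is estimated at rate $n^{-1/2}$ instead of $n^{-1/3}$.

The estimator uses two scales. It first computes \eqref{eq:kde} at the sample points near $x$, with a bandwidth $\delta\le n^{-1/d}$. These values are very noisy, but their bias is only of order $\delta^{mq}$ on average. It then smooths them over a much larger ball, with weights that reproduce polynomials. The geometry of $\Omega$ adds no bias in this second step.

Our second result shows that each of the three regimes in \eqref{eq:kappa} is necessary.

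\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Let $1\le d\le D$, $\beta>0$, $0<m\le2$ and $0\le q\le1$ with $mq<1$. For every $\kappa'>\kappa$ and every sequence of estimators $T_n(x)=T_n(x;X_1,\dots,X_n)$, there is a measure $P$ satisfying the hypotheses of Theorem \ref{thm:upper} such that
\[
\limsup_{n\to\infty}n^{2\kappa'}\MSE{T_n(x)}=\infty
\]
on a set of positive $P$-measure. If $m\le1$, then $P$ also satisfies \eqref{eq:kendrick}.
\end{theorem}

In this range, therefore, Kendrick's exponent can be improved if and only if
\[
\beta>m\qquad\text{and}\qquad q>\frac{d}{2m+2d-md/\beta}.
\]
In particular, no finite amount of smoothness of $p$ helps when $q\le d/(2m+2d)$. Theorem \ref{thm:lower} concerns the power of $n$ only. We make no claim of optimality for the logarithm in \eqref{eq:rate}, or when $mq\ge1$ or $m>2$.

\subsection*{Outline} We discuss earlier work below. Section \ref{sec:prelim} fixes notation and proves two general lemmas. Theorem \ref{thm:upper} is proved in Section \ref{sec:upper} and Theorem \ref{thm:lower} in Section \ref{sec:lower}. Section \ref{sec:example} verifies the hypotheses on a family of sets that need not be manifolds anywhere, and gives an explicit set on which $\tilde p_n$ is faster than \eqref{eq:kde} for every deterministic sequence of bandwidths tending to zero.

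\subsection*{Related Literature} Besides \cite{Ken}, the closest works are those of Berenfeld and Hoffmann \cite{BH} and of Boricaud and Buet \cite{BB}. On an unknown $C^{1+\alpha}$ manifold of positive reach, \cite{BH} obtains Kendrick's exponent with $m=\min(\alpha,\beta)$, and removes the dependence on $\alpha$ for curves. The paper \cite{BB} proves almost everywhere consistency on Ahlfors regular rectifiable sets, and obtains the exponent with $m=\min(\alpha,\beta)$ on piecewise $C^{1,\alpha}$ sets for $\alpha,\beta\le1$. For Wasserstein loss, Divol \cite{Div} separates the density from the geometry by estimating the volume measure of a manifold through local charts. Bertin and Klutchnikoff \cite{BK} give a pointwise minimax theory on singular domains that are known and of full dimension. Their Christoffel function plays a role similar to that of our depth in Definition \ref{def:depth}. The rates in these four papers are uniform over classes of measures. Ours, like Kendrick's, hold at almost every point for each fixed measure.

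The use of pairs closer than the typical spacing goes back to the estimation of $\int p^2$ \cite{BR,BM} and was developed further in \cite{RLTV}. Two-scale local polynomial estimators, with exponents of the same form as the last fraction in \eqref{eq:kappa}, are known for variance functions \cite{SGWH} and for treatment effects \cite{KBRW}. We borrow that design. The additional work here is to make it run on an unknown set with no lower mass bound and, when $q=1$, no upper mass bound.

Our lower bound uses moment matching, as in \cite{LNS,WY}. Hiding a shift behind a small amount of contamination is also the mechanism in the estimation of an empirical null \cite{KG}. The new step is to iterate the matching over many scales, so that the contamination is a fractal percolation in the sense of \cite{Man}. This is what keeps $C_m$ in $L^q$. Superposing independent perturbations to obtain a single bad distribution is a standard device; see \cite{AGK}.

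\section{Preliminaries}\label{sec:prelim}

A set is $d$-rectifiable if countably many Lipschitz images of $\R^d$ cover it up to an $\cH^d$-null set. A function is $\beta$-H\"older if its derivatives up to order $\lceil\beta\rceil-1$ are bounded and those of that order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$. Balls are closed, and estimators are jointly measurable in $x$ and the sample. Constants $c,C>0$ do not depend on $n$. An event is \emph{negligible} if its probability is $O(n^{-a})$ for every $a$.

We use two classical results. The first is the differentiation theorem \cite[Corollary 2.14]{Mat}: if $F\in L^1(P)$, then the $P$-average of $F$ over $B(x,h)$ tends to $F(x)$ as $h\to0$, for $P$-almost every $x$. The second is the Vapnik--Chervonenkis inequality \cite{VC}: for a class of sets of finite VC dimension and $k$ independent identically distributed points, the probability that some empirical frequency differs from its mean by more than $t$ is at most $Ck^Ce^{-ckt^2}$, with constants depending only on the class.

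Polynomial regression on $\Omega$ can be degenerate, because a polynomial may almost vanish on $\Omega$. The following quantity measures how stably the value at $x$ can nevertheless be recovered. Let $V$ be the space of polynomials on $\R^D$ of degree less than $\beta$, and let $N=\dim V$.

\begin{definition}[Depth]\label{def:depth}
For $x$ in the support of $P$ and $h>0$, put
\[
\Delta_h(x)=\inf_{T\in V,\ T(x)=1}\frac{P\big(B(x,h)\cap\{|T|\ge1/N\}\big)}{P(B(x,h))}.
\]
\end{definition}

If $\beta\le1$, then $V$ consists of the constants and $\Delta_h=1$. In general, few points have small depth.

\begin{lemma}\label{lem:depth}
For every probability measure $P$ and all $h,\varepsilon>0$, we have $P\{\Delta_h<\varepsilon\}\le C\varepsilon$, where $C$ depends only on $D$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\mu$ be a probability measure and $t>0$. Let $A$ be the open set of points $x$ for which some $T\in V$ satisfies $T(x)=1$ and $\mu\{|T|\ge1/N\}<t$. We first show that $\mu(A)\le4Nt$. We may assume $t<1/2$.

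Draw independent points $y_0,\dots,y_k$ from $\mu$, where $k=\lfloor1/(2t)\rfloor$. Call $i$ \emph{exposed} if some $T\in V$ has $T(y_i)=1$ and $|T(y_j)|<1/N$ for all $j\ne i$. Among the functionals $T\mapsto T(y_j)$, choose a basis of their span whose determinant has maximal absolute value. By Cramer's rule, each remaining functional is a combination of these at most $N$ elements with coefficients in $[-1,1]$. Hence every exposed index belongs to the basis. By symmetry,
\[
\mu(A)(1-t)^k\le\Pr(0\text{ is exposed})\le\frac N{k+1}\le2Nt.
\]
Since $(1-t)^k\ge1/2$, the claim follows. (This combines Auerbach's choice of basis with the symmetry argument of \cite{Efr}.)

Now partition $\R^D$ into congruent cubes $Q$ of diameter $h$, and let $Q^*$ be the closed $h$-neighbourhood of $Q$. For $x\in Q$ we have $Q\subset B(x,h)\subset Q^*$. If $P(Q)>0$, the claim with $\mu=P(\,\cdot\mid Q)$ and $t=\varepsilon P(Q^*)/P(Q)$ gives
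\[
P(Q\cap\{\Delta_h<\varepsilon\})\le4N\varepsilon P(Q^*).
\]
The sets $Q^*$ have bounded overlap, so summing over $Q$ finishes the proof.
\end{proof}

For the lower bound we need a standard identity for Poisson processes. Let $\nu$ be a finite measure. Write $Q_g$ for the law of the Poisson process with intensity $g\nu$, and $Q=Q_1$. For a signed measure $S\ll Q$, let $\|S\|_1\le\|S\|_2$ be the norms of $dS/dQ$ in $L^1(Q)$ and $L^2(Q)$.

\begin{lemma}\label{lem:poisson}
Let $S=\int Q_g\,d\pi(g)$, where $\pi$ is a finite signed measure on a uniformly bounded, jointly measurable family of nonnegative functions. Then
\[
\|S\|_2^2=\sum_{j\ge0}\frac1{j!}\int M_j^2\,d\nu^{\otimes j},\qquad M_j(y_1,\dots,y_j)=\int\prod_{i=1}^j(g(y_i)-1)\,d\pi(g).
\]
\end{lemma}

\begin{proof}
The density $dQ_g/dQ$ is $e^{-\int(g-1)d\nu}\prod_yg(y)$, the product being over the points of the process. So the densities of $Q_g$ and $Q_{g'}$ have inner product $\exp\int(g-1)(g'-1)\,d\nu$. Expand the exponential and integrate against $\pi\otimes\pi$.
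\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first dispose of the case $\kappa=m/(2m+d)$, where we take $\tilde p_n=\hat p_n$ and argue as in \cite{Ken}. The bias is at most $C_m(x)h^m$ and the variance is at most $\|K\|_\infty p_h(x)/(nh^d)$. The choice $h=n^{-1/(2m+d)}$ gives the result.

In the remaining case $q>0$. We put $s=mq$, so that
\begin{equation}\label{eq:kappa2}
\kappa=\min\left\{\frac1{2+d/\beta},\ \frac2{2+d/\beta+d/s}\right\}.
\end{equation}

{\bf Assumptions.} Only the following three properties are used.
\begin{enumerate}[label={A.\arabic*}]
\item\label{ass:K} The kernel $K$ is Borel, bounded, nonnegative, zero outside $[0,1]$ and bounded away from zero on $[0,1/2]$, and $\int_{\R^d}K(\|u\|)\,du=1$.
\item\label{ass:C} The function $C_s$, defined as in \eqref{eq:Cm}, is $P$-integrable.
\item\label{ass:p} For $P$-almost every $x$ there is $F_x\in V$ with $F_x(x)=p(x)$ and $\int_{B(x,h)}|p-F_x|\,dP=O(h^\beta P(B(x,h)))$.
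\end{enumerate}
These follow from the hypotheses of the theorem. For \ref{ass:p}, take the Taylor polynomial. For $q=1$, \ref{ass:C} is assumed. For $0<q<1$, the growth condition bounds $p_r$, and hence $p=\lim p_r$ almost everywhere, by a constant $A$. Then $|p_r-p|\le A^{1-q}(C_mr^m)^q$, which gives \ref{ass:C}.

{\bf The estimator.} Let $\psi=n^{-\kappa}$, let $h$ be the largest power of $2$ not exceeding $\psi^{1/\beta}$, and put
\[
\delta=\min\{\psi^{1/s},n^{-1/d}\},\qquad\lambda=n\delta^d,\qquad\ell=\lceil\log n\rceil.
\]
Checking the two possible values of $\delta$ against \eqref{eq:kappa2}, we find
\begin{equation}\label{eq:balance}
\lambda\le1,\qquad h^\beta+\delta^s\le2\psi,\qquad\frac1{nh^d}\le\frac1{nh^d\lambda}\le C\psi^2.
\end{equation}
Split the sample into its first $n_1=\lfloor n/2\rfloor$ and last $n_2=n-n_1$ points. Let $I=\{i\le n_1:X_i\in B(x,h)\}$ and $k=|I|$. Call $i\in I$ \emph{retained} if $B(X_i,2\delta)$ contains at most $\ell$ points of the whole sample, and set
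\[
Y_i=\frac1{n_2}\sum_{j>n_1}K_\delta(X_i,X_j).
\]
Choose weights $(w_i)_{i\in I}$ that minimize $\|w\|_\infty$ subject to
\begin{equation}\label{eq:weights}
\frac1k\sum_{i\in I}w_iT(X_i)=T(x)\qquad\text{for all }T\in V,
\end{equation}
breaking ties by least Euclidean norm. The estimator $\tilde p_n(x)$ is the point of $[0,n]$ nearest to
\[
\frac1k\sum_{i\text{ retained}}w_iY_i.
\]
If $k=0$ or \eqref{eq:weights} has no solution, we put $\tilde p_n(x)=0$.

{\bf Choice of the point.} By \ref{ass:K},
\begin{equation}\label{eq:balls}
c\,r^{-d}P(B(y,r/2))\le p_r(y)\le Cr^{-d}P(B(y,r)).
\end{equation}
For $P$-almost every $x$ we have $p_r(x)\to p(x)\in(0,\infty)$, and hence $P(B(x,h))\asymp h^d$. By Lemma \ref{lem:depth} and the Borel--Cantelli lemma, almost every $x$ satisfies $\Delta_{2^{-j}}(x)\ge j^{-3/2}$ for all large $j$. Thus, for large $n$,
\begin{equation}\label{eq:W}
W:=\frac{2N}{\Delta_h(x)}\le C(\log n)^{3/2}.
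\end{equation}
Let $\mu=P(\,\cdot\mid B(x,h))$ and $e(y)=C_s(y)\delta^s+|p(y)-F_x(y)|$. The differentiation theorem, \ref{ass:C}, \ref{ass:p} and \eqref{eq:balance} show that almost every $x$ satisfies
\begin{equation}\label{eq:e}
\int e\,d\mu\le C\psi.
\end{equation}
Fix a point $x$ with all these properties. From now on constants may depend on $x$ and $P$, and $n$ is large. For $y\in B(x,h)\cap\Omega$, the definition of $e$ and \eqref{eq:balls} with $r=4\delta$ give
\begin{equation}\label{eq:local}
|p_\delta(y)-F_x(y)|\le e(y),\qquad P(B(y,2\delta))\le C\delta^d(1+e(y)).
\end{equation}
Call $i\in I$ \emph{good} if $e(X_i)\le1$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:event}
Outside a negligible event, $k\asymp nh^d$, the weights exist and satisfy $\|w\|_\infty\le W$, and every good index is retained.
\end{lemma}

\begin{proof}
The variable $k$ is binomial with mean of order $nh^d\ge c\psi^{-2}$, so the first claim follows from Chernoff's bound.

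Given $I$, the points $X_i$, $i\in I$, are independent with law $\mu$. The sets $\{|T|\ge1/N\}$, $T\in V$, form a class of finite VC dimension. By the VC inequality and \eqref{eq:W}, outside a negligible event every $T\in V$ with $T(x)=1$ satisfies $|T(X_i)|\ge1/N$ for at least $k\Delta_h(x)/2$ indices $i\in I$. By homogeneity,
\[
|T(x)|\le\frac Wk\sum_{i\in I}|T(X_i)|\qquad\text{for all }T\in V.
\]
The Hahn--Banach theorem now gives a solution of \eqref{eq:weights} with $\|w\|_\infty\le W$.

Finally, condition on $X_i$, and suppose that $i$ is good. By \eqref{eq:local}, the probability that at least $\ell$ other sample points lie in $B(X_i,2\delta)$ is at most $(C\lambda)^\ell/\ell!$. This is negligible, also after a union bound over $i$.
\end{proof}

Outside the exceptional event, \eqref{eq:weights} with $T=F_x$ gives $|\tilde p_n(x)-p(x)|\le|S_1+S_2+S_3|$, where
\begin{align*}
S_1&=\frac1k\sum_{i\text{ good}}w_i\big(p_\delta(X_i)-F_x(X_i)\big)-\frac1k\sum_{i\text{ bad}}w_iF_x(X_i),\\
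S_2&=\frac1k\sum_{i\text{ good}}w_i\big(Y_i-p_\delta(X_i)\big),\qquad\qquad
S_3=\frac1k\sum_{i\text{ bad, retained}}w_iY_i.
\end{align*}
These are the bias, the fluctuation, and the contribution of places where $P$ may be much more concentrated than a $d$-dimensional measure.

\begin{lemma}\label{lem:terms}
If $k\asymp nh^d$, then $\E\big[S_a^2\,\one\{\|w\|_\infty\le W\}\mid I\big]\le CW^2\psi^2$ for $a=1,2,3$.
\end{lemma}

\begin{proof}
All expectations are conditional on $I$. The event $\|w\|_\infty\le W$ depends only on the first half of the sample, and we use it only to bound the weights.

By \eqref{eq:local}, $|S_1|\le CWk^{-1}\sum_{i\in I}\min\{e(X_i),1\}$. By \eqref{eq:e} and \eqref{eq:balance}, the second moment of the right side is at most $CW^2(\psi^2+1/k)\le CW^2\psi^2$.

Given the first half of the sample, $S_2$ is an average of $n_2$ independent centred variables. Its variance is at most
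\[
\frac{W^2}{n_2k^2}\sum_{i,i'\text{ good}}\int K_\delta(X_i,z)K_\delta(X_{i'},z)\,dP(z)
\le\frac{CW^2}{\lambda k^2}\sum_{i,i'\text{ good}}\one\{\|X_i-X_{i'}\|\le2\delta\},
\]
by \eqref{eq:local}. For $i\ne i'$, the probability that $i$ is good and $\|X_i-X_{i'}\|\le2\delta$ is at most $C\delta^d/h^d$, again by \eqref{eq:local}. So the expectation of the right side is at most
\[
CW^2\left(\frac1{k\lambda}+\frac1{nh^d}\right)\le CW^2\psi^2.
\]

For $S_3$, call $(i,j)$ an \emph{edge} if $i$ is bad, $j>n_1$ and $\|X_i-X_j\|\le\delta$. By \eqref{eq:local} and \eqref{eq:e}, the expected number $M$ of edges satisfies
\[
M\le Ck\lambda\int_{\{e>1\}}(1+e)\,d\mu\le Ck\lambda\psi.
\]
Let $\mathcal E$ be the number of edges whose first index is retained. Then $|S_3|\le CW\mathcal E/(k\lambda)$. Such an edge $(i,j)$ shares an index with at most $2\ell$ edges, because all the points involved lie in $B(X_i,2\delta)$. Two pairs with no common index are edges independently. Hence $\E\mathcal E^2\le M^2+2\ell M$, and the second moment in question is at most
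\[
CW^2\left(\psi^2+\frac{\ell\psi}{k\lambda}\right)\le CW^2(\psi^2+\ell\psi^3)\le CW^2\psi^2.\qedhere
\]
\end{proof}

{\em Proof of Theorem \ref{thm:upper}.} Since $0\le\tilde p_n\le n$, the exceptional event of Lemma \ref{lem:event} contributes $o(\psi^2)$ to the mean square error. Lemma \ref{lem:terms} therefore gives
\[
\MSE{\tilde p_n(x)}\le C(x)\,\frac{n^{-2\kappa}}{\Delta_h(x)^2}
\]
for almost every $x$ and all large $n$. Now \eqref{eq:W} gives \eqref{eq:rate}. If $\beta\le1$, then $\Delta_h=1$ and there is no logarithm. Boundedness in probability follows from Lemma \ref{lem:depth}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We construct a random subset $\Omega$ of $[0,1)^d\subset\R^d\subset\R^D$ and a random density on it. The density has small bumps, and the set has small holes that hide them. Lebesgue measure on $\R^d$ is written $|\cdot|$.

{\bf Parameters.} Replacing $q=0$ by a small positive number, or $\beta<m$ by $m$, strengthens the hypotheses on $P$ without changing $\kappa$. So assume $q>0$ and $\beta\ge m$. Fix $\gamma\in(\kappa,\kappa')$. There are two cases.

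\emph{Case I: $\gamma>\beta/(2\beta+d)$.} Choose $\beta'>\beta$ with $\gamma(2+d/\beta')>1$.

\emph{Case II: $\gamma\le\beta/(2\beta+d)$.} Then $\gamma$ exceeds the other two fractions in \eqref{eq:kappa}. We can therefore choose $\beta'>\beta$, $m<m'<\beta'$ and $mq<s<\min\{1,m'\}$ so that
\begin{equation}\label{eq:params}
\gamma\left(2+\frac d{m'}\right)>1,\qquad\gamma\left(2+\frac d{\beta'}+\frac ds\right)>2.
\end{equation}
Since $\gamma(2+d/\beta')<1$, we also have $\gamma d/s>1$.

The construction has one independent stage for each power of two $n\ge n_0$, where $n_0$ is large. At stage $n$ put $b=n^{-\gamma}$, and let $h$ be the largest power of $2$ not exceeding $b^{1/\beta'}$.

In Case II we need further scales. Define $\zeta>0$ by $2\zeta=\min\{1-mq/s,\ q(1-m/m')\}$, and fix an integer $L\ge1/\zeta$. For $0\le l\le L$, let $\delta_l$ be the largest power of $2$ not exceeding $b^{(1-l/L)/s+(l/L)/m'}$. Then $\delta_0\le\dots\le\delta_L\le h$. Put
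\[
b_l=b^{1-l/L},\qquad v_l=n\delta_l^d\,b^{2l/L}.
\]
There is $\eta>0$ such that, for all $l$,
\begin{equation}\label{eq:scales}
v_l\le n^{-\eta},\qquad\delta_l^{-mq}\,b^q\,b_l^{1-q}\le Cb^{2\zeta},\qquad n^2b^2h^d\delta_0^d\le n^{-\eta}.
\end{equation}
Indeed, in the first two inequalities the exponents are affine in $l$, so it suffices to check $l=0$ and $l=L$. The third is the second condition in \eqref{eq:params}. Finally, fix an integer $J\ge1$ with $\eta(J+1)/2>\gamma d/s$, so that
\begin{equation}\label{eq:J}
\delta_0^{-d}n^{-\eta(J+1)/2}\to0.
\end{equation}

{\bf The bumps.} Divide $[0,1)^d$ into dyadic cubes $B$ of side $h$, called \emph{blocks}. Fix a smooth function $\varphi:\R^d\to[0,1]$ supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$, and let $\varphi_B$ be its rescaled copy on $B$. With independent fair bits $\omega_B\in\{0,1\}$, set
\[
g_n=1+\frac b2\sum_B\omega_B\varphi_B.
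\]

{\bf The holes.} In Case I the set $H_n$ of holes is empty. In Case II, call the dyadic cubes of side $\delta_l$ \emph{cells of level $l$}. The \emph{children} of such a cell are the $N_l=(\delta_l/\delta_{l-1})^d$ cells of level $l-1$ that it contains. Each cell of level $0$ will receive a mark $\circ$, $+$ or $-$.

Let $\Gamma=\{(2+i/J,\ j/J):0\le i,j\le J\}\subset\R^2$, and let $\chi_z$, $z\in\Gamma$, be the Lagrange polynomials of this grid. Choose $C_0\ge1$ such that $\sum_z|\chi_z(0,t)-\chi_z(0,0)|\le C_0t$ for $0\le t\le1$, and put $\tau=C_0b^{1/L}$. For $1\le l\le L$ we have $b_{l-1}\le\tau$. The numbers $\chi_z(0,b_{l-1}/\tau)-\chi_z(0,0)$ sum to zero, and their absolute values sum to at most $C_0b_{l-1}/\tau=b_l$. Hence there are probability vectors $\alpha_l^\pm$ on $\Gamma$ with
\begin{equation}\label{eq:alpha}
\chi_z(0,b_{l-1}/\tau)-\chi_z(0,0)=b_l\big(\alpha_l^+(z)-\alpha_l^-(z)\big).
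\end{equation}

For $i\in\{0,1\}$ we define distributions $\Pi_l^{i,\pm}$ on the markings of a cell of level $l$. At level $0$, $\Pi_0^{i,\pm}$ assigns the mark $\pm$. To sample from $\Pi_l^{i,\pm}$ with $l\ge1$, draw $z$ from $\alpha_l^\pm$ and set
\[
(u,t)=\tau z,\qquad t_i=t-i(1-2u)b_{l-1}.
\]
Then treat the children independently, as follows:
\begin{itemize}
\item with probability $1-2u$, give the mark $\circ$ to every level $0$ cell of the child;
\item with probability $u+t_i$, mark the child according to $\Pi_{l-1}^{i,+}$;
\item with probability $u-t_i$, mark the child according to $\Pi_{l-1}^{i,-}$.
\end{itemize}
These are probabilities, since $|t_i|\le\tau\le u\le3\tau\le1/2$ for large $n_0$.

Mark the level $L$ cells of each block $B$ independently according to $\Pi_L^{\omega_B,+}$. For a fixed cell of level $l$,
\begin{equation}\label{eq:marked}
\Pr(\text{the cell contains a mark other than }\circ)\le(6\tau)^{L-l}\le Cb_l.
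\end{equation}
On $B$ put $\theta^+=(1+\varphi_B)/2$ and $\theta^-=1/2$. For each level $0$ cell $c\subset B$ with mark $\pm$, draw an independent uniform variable $U_c\in[0,1]$ and delete the set
\[
\{y\in c:U_c\,g_n(y)>\theta^\pm(y)\}.
\]
Let $H_n$ be the union of the deleted sets. By \eqref{eq:marked}, $\Pr(y\in H_n)\le Cb$ for every $y$.

{\bf The measure.} Combining the stages, put
\[
\Omega=[0,1)^d\setminus\bigcup_nH_n,\qquad f=\prod_ng_n,\qquad Z=\int_\Omega f.
\]
For large $n_0$ we have $1\le f\le2$ and, by Markov's inequality,
\begin{equation}\label{eq:small}
\Pr(Z<1/2)+\Pr(x\notin\Omega)\le1/12\qquad\text{for all }x\in[0,1)^d.
\end{equation}
When $Z\ge1/2$, let $P$ be the measure with density $p=f/Z$ on $\Omega$.

\begin{lemma}\label{lem:admissible}
Almost surely on $\{Z\ge1/2\}$, the measure $P$ satisfies the hypotheses of Theorem \ref{thm:upper}. If $m\le1$, it also satisfies \eqref{eq:kendrick}.
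\end{lemma}

\begin{proof}
The set $\Omega$ lies in a $d$-plane and $1/2\le p\le4$. This gives rectifiability and the growth condition. The $\beta$-H\"older norm of $g_n-1$ is at most $Cbh^{-\beta}\le Cb^{1-\beta/\beta'}$, which is summable over the stages. So $f$ is $\beta$-H\"older, and it extends to $\R^D$ by orthogonal projection.

The kernel is radial and $m\le\min\{\beta,2\}$, so Taylor's theorem gives, for $y\in\Omega$ and $r\le1$,
\begin{equation}\label{eq:holebias}
|p_r(y)-p(y)|\le Cr^m+Cr^{-d}|B(y,r)\setminus\Omega|.
\end{equation}
Here and below balls are taken in $\R^d$. If $m\le1$, symmetry is not needed, and the same bound holds for the error in \eqref{eq:kendrick}, with a ball of comparable radius. It therefore suffices to show that $\sup_{r\le1}r^{-m-d}|B(y,r)\setminus\Omega|$ belongs to $L^q(\Omega)$ almost surely.

The complement of the unit cube contributes at most $C\operatorname{dist}(y,\partial[0,1]^d)^{-m}$, which is in $L^q$ because $mq<1$. For the holes, put $F(y,r)=r^{-d}|B(y,r)\cap H_n|$. Since $t\mapsto t^q$ is subadditive and $b^\zeta$ is summable over the stages, it is enough to prove
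\begin{equation}\label{eq:cost}
\sum_{r\le1\text{ dyadic}}r^{-mq}\,\E\int_{[0,1)^d\setminus H_n}F(y,r)^q\,dy\le Cb^\zeta.
\end{equation}
We always have $F\le C$ and $\E F\le Cb$. We consider three ranges of $r$, using \eqref{eq:scales} in each.

If $r>\delta_L$, then $\E F^q\le Cb^q$. These radii contribute at most $C\delta_L^{-mq}b^q\le Cb^{2\zeta}$.

If $\delta_{l-1}<r\le\delta_l$, the ball meets a bounded number of cells of level $l$. By H\"older's inequality and \eqref{eq:marked},
\[
\E F^q\le(\E F)^q\Pr(F>0)^{1-q}\le Cb^qb_l^{1-q}.
\]
Since $b_l=b^{-1/L}b_{l-1}$, these radii contribute at most $C\delta_{l-1}^{-mq}b^qb_l^{1-q}\le Cb^{2\zeta-1/L}\le Cb^\zeta$.

Finally let $r\le\delta_0$. The points $y$ within distance $r$ of the boundary of their level $0$ cell form a set of measure at most $Cr/\delta_0$, and for them $\Pr(F>0)\le Cb$. For any other $y$, the event $\{y\notin H_n,\ F>0\}$ requires that its cell $c$ have a mark $\pm$ and that $U_c$ lie between two values of $\theta^\pm/g_n$ on $B(y,r)$. This function has Lipschitz constant at most $C/h\le C/\delta_0$, so the event has probability at most $Cbr/\delta_0$. Since $mq<1$, these radii contribute at most
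\[
C\sum_{r\le\delta_0}r^{-mq}\,br/\delta_0\le Cb\delta_0^{-mq}\le Cb^{2\zeta}.
\]
This proves \eqref{eq:cost}.
\end{proof}

We next show that the holes hide the bumps. Fix a stage $n$, a block $B$, and a measure $\nu$ on $B$ with Lebesgue density at most $8n$. Let $\mathcal M^i$ be the law of the Poisson process with intensity $g_n\one_{B\setminus H_n}\nu$, conditional on $\omega_B=i$ and averaged over the holes.

\begin{lemma}\label{lem:hide}
We have $\|\mathcal M^1-\mathcal M^0\|_1\to0$ as $n\to\infty$, uniformly in $B$ and $\nu$.
\end{lemma}

\begin{proof}
In Case I, Lemma \ref{lem:poisson} gives $\|\mathcal M^1-\mathcal M^0\|_2^2\le\exp(Cnb^2h^d)-1\to0$. Consider Case II. Given the marks, the restrictions of the process to different level $0$ cells are independent. For any cell $c$, let $Q_c$ be the law of the Poisson process with intensity $\nu|_c$. Norms on $c$ are taken relative to $Q_c$.

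\emph{Step 1: cells of level $0$.} Here $\nu(c)\le8v_0\to0$. When $\omega_B=0$, the marks $\circ,+,-$ produce laws that we denote by $Q_c,R_c^+,R_c^-$. When $\omega_B=1$, denote them by $\bar Q_c,\bar R_c^+,\bar R_c^-$. Put $\tilde Q_c=Q_c+b(R_c^+-R_c^-)$. We claim that
\begin{equation}\label{eq:base}
\|R_c^\pm-Q_c\|_2^2\le Cv_0,\qquad\|\bar Q_c-\tilde Q_c\|_2^2+\|\bar R_c^\pm-R_c^\pm\|_2^2\le Cb^2v_0^2.
\end{equation}
Apply Lemma \ref{lem:poisson}, noting that all relative intensities take values in $[0,2]$ and that $M_0=0$ in each case. For $R_c^\pm-Q_c$ we have $|M_j|\le1$. For $\bar Q_c-\tilde Q_c$ we have
\[
M_1=b\varphi_B/2-b(\theta^+-\theta^-)=0,\qquad|M_j|\le3b.
\]
For $\bar R_c^\pm-R_c^\pm$, the relative intensities are $g_n\one\{U_cg_n\le\theta^\pm\}$ and $\one\{U_c\le\theta^\pm\}$. At each point both have mean $\theta^\pm$, and their expected absolute difference is at most $b$. So $M_1=0$ and $|M_j|\le jb$. Summing the three series proves \eqref{eq:base}.

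When $\omega_B=0$ and $U_c\le1/2$, nothing is deleted, so $R_c^\pm\ge Q_c/2$. Also $R_c^-\le e^{\nu(c)}Q_c$, so $\tilde Q_c$ is a probability measure with $\tilde Q_c\ge Q_c/2$. It follows from \eqref{eq:base} that the squared Hellinger distances from $\bar Q_c$ to $\tilde Q_c$, and from $\bar R_c^\pm$ to $R_c^\pm$, are at most $Cb^2v_0^2$.

In $\mathcal M^1$, replace $(\bar Q_c,\bar R_c^+,\bar R_c^-)$ by $(\tilde Q_c,R_c^+,R_c^-)$ in every level $0$ cell. Squared Hellinger distance is subadditive over products. So for each marking, and hence also after averaging over markings, the change in $\|\cdot\|_1$ is at most
\[
C\big((h/\delta_0)^db^2v_0^2\big)^{1/2}=C(n^2b^2h^d\delta_0^d)^{1/2}\to0.
\]
We use the replaced laws from now on.

\emph{Step 2: induction over the levels.} For a cell $c$ of level $l$ and $\omega_B=i$, let $Q_c^i$ be the law on $c$ when all marks are $\circ$, and let $R_c^{i,\pm}$ be the law when the marks are drawn from $\Pi_l^{i,\pm}$. Note that $Q_c^0=Q_c$. Let $\varepsilon_l$ be the maximum, over cells of level $l$ and signs, of
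\[
\|R_c^{1,\pm}-R_c^{0,\pm}\|_1\qquad\text{and}\qquad\|Q_c^1-Q_c^0-b_l(R_c^{0,+}-R_c^{0,-})\|_1.
\]
We prove by induction on $l$ that
\begin{equation}\label{eq:induction}
\|R_c^{0,\pm}-Q_c\|_2^2\le Cv_l,\qquad\varepsilon_l\le C(\delta_l/\delta_0)^dn^{-\eta(J+1)/2}.
\end{equation}
The constants may grow with $l$, which is harmless because $L$ is fixed. For $l=0$, the first bound is in \eqref{eq:base}, and $\varepsilon_0=0$.

Let $c$ have level $l\ge1$. For real $u,t$ and each child $a$ of $c$, define signed measures
\[
G_a(u,t)=(1-2u)Q_a+(u+t)R_a^{0,+}+(u-t)R_a^{0,-},\qquad G(u,t)=\bigotimes_aG_a(u,t).
\]
By construction, $Q_c=G(0,0)$ and $R_c^{0,\pm}=\sum_z\alpha_l^\pm(z)G(\tau z)$.

The density of $G_a(u,t)$ is $1+\xi_a(u,t)$, where $\xi_a$ has mean zero and is linear in $(u,t)$. For $|u|,|t|\le3\tau$, the induction hypothesis bounds its squared $L^2$ norm by $C\tau^2v_{l-1}$. In the expansion of $\prod_a(1+\xi_a)$, the terms indexed by different sets of children are orthogonal. The terms with $j$ factors are homogeneous of degree $j$ in $(u,t)$, and their sum has squared norm at most
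\[
\frac{(CN_l\tau^2v_{l-1})^j}{j!}\le\frac{(Cv_l)^j}{j!}.
\]
Summing over $j\ge1$ gives the first bound in \eqref{eq:induction}. Summing over $j>J$ shows that, on $[-3\tau,3\tau]^2$, the function $G$ is within $Cn^{-\eta(J+1)/2}$ of a polynomial of degree at most $J$. Lagrange interpolation on $\tau\Gamma$ is exact for this polynomial. Hence \eqref{eq:alpha} gives
\begin{equation}\label{eq:interp}
\big\|G(0,b_{l-1})-G(0,0)-b_l(R_c^{0,+}-R_c^{0,-})\big\|_1\le Cn^{-\eta(J+1)/2}.
\end{equation}

Each $G_a(0,b_{l-1})$ is within $\varepsilon_{l-1}$ of the probability measure $Q_a^1$. By the induction hypothesis and \eqref{eq:J}, we have $N_l\varepsilon_{l-1}\le1$ for large $n$. Therefore
\begin{equation}\label{eq:product}
\|G(0,b_{l-1})-Q_c^1\|_1\le(1+\varepsilon_{l-1})^{N_l}-1\le2N_l\varepsilon_{l-1}.
\end{equation}

Finally, under $\Pi_l^{1,\pm}$ and given $(u,t)=\tau z$, the children are independent, and the law on the child $a$ is
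\[
(1-2u)Q_a^1+(u+t_1)R_a^{1,+}+(u-t_1)R_a^{1,-}.
\]
Replace $Q_a^1$ by $Q_a+b_{l-1}(R_a^{0,+}-R_a^{0,-})$ and $R_a^{1,\pm}$ by $R_a^{0,\pm}$. The error is at most $\varepsilon_{l-1}$, and the result is exactly $G_a(u,t)$, because $t_1+(1-2u)b_{l-1}=t$. Taking products and averaging over $z$, we get $\|R_c^{1,\pm}-R_c^{0,\pm}\|_1\le N_l\varepsilon_{l-1}$. Together with \eqref{eq:interp} and \eqref{eq:product}, this gives
\[
\varepsilon_l\le2N_l\varepsilon_{l-1}+Cn^{-\eta(J+1)/2},
\]
which completes the induction.

After the replacement in Step 1, $\mathcal M^i$ is the product of the laws $R_c^{i,+}$ over the level $L$ cells of $B$. The two products differ by at most $(h/\delta_L)^d\varepsilon_L$, which tends to zero by \eqref{eq:induction} and \eqref{eq:J}.
\end{proof}

{\em Proof of Theorem \ref{thm:lower}.} Fix a large stage $n$, a block $B$, and a point $x$ with $\varphi_B(x)=1$. All estimates below are uniform in $B$ and $x$. Let $\mathcal F$ be the $\sigma$-field generated by the other stages and by the variables of stage $n$ outside $B$.

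Suppose that we observe $\mathcal F$ and a Poisson process with intensity $4nf\one_\Omega$. Given $\mathcal F$, the process outside $B$ is independent of $\omega_B$ and of the process inside $B$. The process inside $B$ is as in Lemma \ref{lem:hide}, with an $\mathcal F$-measurable $\nu$. So every rule for guessing $\omega_B$ is wrong with probability at least $1/2-o(1)$.

Let $f^\circ(x)$ and $Z^\circ$ be the values that $f(x)$ and $Z$ would take if stage $n$ had no bump and no holes in $B$. They are $\mathcal F$-measurable, and $\E|Z-Z^\circ|\le Cbh^d$. Hence $|Z-Z^\circ|\le bh^{d/2}$ with probability $1-o(1)$. When this holds and $Z\ge1/2$,
\begin{equation}\label{eq:separation}
\frac{f(x)}Z=A\left(1+\frac{\omega_Bb}2\right)+o(b),\qquad\text{where }A=\frac{f^\circ(x)}{Z^\circ}\ge\frac12.
\end{equation}
When $Z\ge1/2$, the process has at least $n$ points with probability $1-o(1)$. Given that it does, $n$ of them chosen at random form an independent sample from $P$. Compute $T_n(x)$ from this sample, and guess $\omega_B=1$ exactly when $T_n(x)>A(1+b/4)$. If the rule is undefined, guess arbitrarily.

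For large $n$, the guess is correct whenever \eqref{eq:separation} holds, $x\in\Omega$ and $|T_n(x)-p(x)|\le b/16$. In view of \eqref{eq:small}, it follows that
\[
\E\Big[\one\{Z\ge1/2,\ x\in\Omega\}\;P^{\otimes n}\big(|T_n(x)-p(x)|>b/16\big)\Big]\ge\frac12-\frac1{12}-o(1)\ge\frac13,
\]
where the expectation is over the construction. So, with probability at least $1/6$,
\begin{equation}\label{eq:fail}
Z\ge\frac12,\qquad x\in\Omega,\qquad\MSE{T_n(x)}\ge\frac16\left(\frac{n^{-\gamma}}{16}\right)^2.
\end{equation}

The points $x$ with $\varphi_B(x)=1$ for some $B$ have total measure at least $2^{-d}$. Thus, if $x$ is drawn uniformly from $[0,1)^d$ independently of the construction, \eqref{eq:fail} has probability at least $2^{-d}/6$ at every large stage. By the reverse Fatou lemma, it occurs at infinitely many stages with positive probability. By Fubini's theorem and Lemma \ref{lem:admissible}, there is an admissible realization $P$ for which \eqref{eq:fail} holds infinitely often on a set of points $x\in\Omega$ of positive Lebesgue measure. This set has positive $P$-measure, since $p\ge1/2$. As $\gamma<\kappa'$, the theorem follows. \qed

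\section{Example: Density Estimation on Perforated Graphs}\label{sec:example}

The hypothesis with $q=1$ follows from regularity of $\Omega$ in an averaged sense.

\begin{lemma}\label{lem:graph}
Let $0<a\le1$, let $E\subset\R^d$ be bounded and Borel, and let $\phi:\R^d\to\R^{D-d}$ be Lipschitz. Suppose that
\[
\|\one_E(\cdot+v)-\one_E\|_{L^1}+\|D\phi(\cdot+v)-D\phi\|_{L^1}\le C\|v\|^a\qquad\text{for }\|v\|\le1.
\]
Let $\Omega$ be the graph of $\phi$ over $E$, let $p$ be $\beta$-H\"older with $\beta\ge a$, and let $K$ be Lipschitz on $[0,\infty)$. Then $C_m\in L^1(P)$ for every $0<m<a$.
\end{lemma}

\begin{proof}
Put $\Phi(u)=(u,\phi(u))$. By the area formula, $P$ is the image under $\Phi$ of the measure with density $g=\one_E\,(p\circ\Phi)\,J\Phi$, where $J\Phi$ is the Jacobian. The function $g$ is bounded, and $\|g(\cdot+v)-g\|_{L^1}\le C\|v\|^a$ for $\|v\|\le1$. For almost every $u\in E$,
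\[
p_r(\Phi(u))=\int K_r(\Phi(u),\Phi(u+v))\,g(u+v)\,dv,\qquad p(\Phi(u))=\int K_r(0,D\Phi(u)v)\,g(u)\,dv.
\]
Both integrands vanish for $\|v\|>r$. For $2^{-j-1}<r\le2^{-j}$, the difference is therefore at most
\[
C2^{jd}\int_{\|v\|\le2^{-j}}\left(|g(u+v)-g(u)|+\int_0^1\|D\phi(u+tv)-D\phi(u)\|\,dt\right)dv.
\]
The integral of this expression in $u$ is $O(2^{-ja})$. Multiply by $2^{(j+1)m}$ and sum over $j\ge0$.
\end{proof}

We conclude with a set on which the gain over \eqref{eq:kde} can be seen directly. Fix $0<\rho\le1$ and a large $j_0$. For each $j\ge j_0$, remove from $[0,1]^d$ the open balls of radius $r_j=2^{-j(1+\rho/d)}$ centred at the points of $2^{-j}\mathbb Z^d$. The remaining set $\Omega$ is compact, nowhere dense and of positive measure, so it is not a manifold near any of its points. Let $P$ be uniform on $\Omega$, and let $K$ be a Lipschitz kernel satisfying \ref{ass:K}.

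Let $x\in\Omega\cap(0,1)^d$ be a density point of $\Omega$. For small $h$, the ball $B(x,h/2)$ contains a removed ball with $2^{-j}\asymp h$, so $p(x)-p_h(x)\ge ch^\rho$. By the Cauchy--Schwarz inequality, the variance of $\hat p_n(x)$ is at least $n^{-1}p_h(x)^2\big(P(B(x,h))^{-1}-1\big)\ge c/(nh^d)$. Hence, for every deterministic sequence of bandwidths tending to zero and all large $n$,
\[
\MSE{\hat p_n(x)}\ge c\,n^{-2\rho/(2\rho+d)}.
\]

On the other hand, translating a ball of radius $r$ by $v$ changes its indicator by at most $Cr^{d-a}\|v\|^a$ in $L^1$, and $\sum_j2^{jd}r_j^{d-a}<\infty$ when $a<\rho d/(\rho+d)$. So Lemma \ref{lem:graph} applies with $\phi=0$, any such $a$, and arbitrarily large $\beta$. For every $\xi<\min\{1,4\rho/(3\rho+d)\}$, Theorem \ref{thm:upper} with $q=1$ and suitable $m,\beta$ then gives
\[
\MSE{\tilde p_n(x)}=O(n^{-\xi})\qquad\text{for $P$-almost every }x.
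\]
For $d=2$ and $\rho=1$, the kernel density estimator is no faster than $n^{-1/2}$, while $\tilde p_n$ achieves $n^{-4/5+\varepsilon}$ for any prescribed $\varepsilon>0$.

\end{document}
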